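# What a quadratic network learns when it is trained on propagated means and covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network can be trained without samples: the mean and covariance of each class are propagated through the layers in Gaussian approximation, and the resulting loss is minimized. We ask which function the actual network computes at the optimum. We consider quadratic activations, Gaussian classes, and layers wide enough to represent every quadratic function of the preceding layer. We find the function in closed form at every depth $L$, exactly for the cross-entropy and to leading order in the class contrast for the squared error.

For two distinct, equally likely classes, the optimal propagated loss falls doubly exponentially in $L$, whatever the Bayes risk, while the actual cross-entropy diverges. The cross-entropy optimum still takes Bayes-optimal decisions if the class covariances have equal determinants. Suppose instead that the determinants differ and that the classes differ in a fixed number of the $N_0\to\infty$ input directions. The decisions are then asymptotically optimal well below the depth $\frac12\log_2N_0$ and at most 75% correct well above it. For a mean-shift task with enough noise inputs, we also treat layers of limited width $N$. At fixed depth and large $N$, the optimal propagated squared error drops from one to zero as the squared class separation passes $N^{-\lfloor L/2\rfloor}$.

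## I. Introduction

Supervised learning minimizes an expected loss, which is normally estimated from samples. An alternative is to compute it. One describes each layer by its mean and covariance, pushes these through the network as if the pre-activations were Gaussian, and differentiates the result. Such schemes are used in variational inference [2, 3] and in uncertainty quantification [4, 5].

Fischer et al. [1] made this scheme a tool for interpretation. They propagate each class separately, call the resulting map the *statistical model*, minimize its loss, and copy the parameters into the actual network. The accuracy of that network is then read as a measure of how much of the task is carried by the correlations supplied at the input.

Existing theory concerns the propagation error at given parameters. This error is small for wide networks with random weights [6] and for inputs of small variance [5]. It is arbitrarily large for some hand-made networks [5]. These results do not describe parameters that were selected by minimizing the propagated loss. There is a specific reason to examine such parameters: the Gaussian that replaces a layer's activity is fitted class by class, so the replacement uses the label. Nothing forces the statistical model to respect the Bayes risk.

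We therefore ask: *when the statistical model is trained to its global optimum, which function does the actual network compute?* We answer this for the quadratic activation of Ref. [1], Gaussian classes, and sufficiently wide layers.

For the cross-entropy, the answer is a deformed quadratic discriminant. Each Mahalanobis distance passes through an iterated quadratic map, and each log-determinant is multiplied by an explicit integer. For the squared error, the same deformation appears at weak class contrast. The formula shows that loss and decisions fail separately. When two classes differ in a few of many input directions, two hidden layers already drive the propagated loss to zero. The decisions remain optimal up to a depth of about $\frac12\log_2N_0$, and for balanced classes with equal determinants they never fail. For a mean-shift task, we also find the separation at which the propagated squared error collapses when the width is limited.

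Section II defines the network and its statistical model. Section III solves the training problem and derives the consequences for losses and decisions. Section IV treats two tasks from Ref. [1], high-dimensional inputs, and limited width. Section V discusses restrictions and earlier work. The longer proofs are in the appendices.

## II. Theoretical background

### A. Network and data

The network has $L$ hidden layers of widths $N_l$:
$$
y^0=x\in\mathbb R^{N_0},\qquad z^l=W^ly^{l-1}+b^l,\qquad y^l=\phi(z^l).
$$
Its output is $g(x;\theta)=W^{L+1}y^L+b^{L+1}$, where $\theta$ collects all weights and biases. Throughout,
$$
\phi(z)=z+\alpha z^2,\qquad\alpha\ne0 .
$$

There are finitely many classes $t$, with priors $p(t)>0$. Except in Sec. IV B, their distributions $\mathcal N(\mu_t,\Sigma_t)$ are Gaussian, nondegenerate, and pairwise distinct. We write
$$
S_t(x)=(x-\mu_t)^{\mathsf T}\Sigma_t^{-1}(x-\mu_t)
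$$
for the squared Mahalanobis distance. A *quadratic* is a polynomial of degree at most two.

### B. Statistical model and risks

For a given class, the statistical model keeps the exact Gaussian distribution of $z^1$. For $l=1,\dots,L-1$ in turn, it replaces $z^{l+1}$ by the Gaussian vector with the mean and covariance of $W^{l+1}\phi(z^l)+b^{l+1}$. Its output is $y=W^{L+1}\phi(z^L)+b^{L+1}$. A loss $\ell$ defines the *statistical risk* and the *actual risk*,
$$
R_{\rm stat}(\theta)=\sum_tp(t)\,\langle\ell(y,t)\rangle_t,\qquad
R(\theta)=\sum_tp(t)\,\langle\ell(g(x;\theta),t)\rangle_{x|t}.
$$
They coincide for $L=1$.

We use two losses. For the *squared error* we always take a scalar output and two equally likely classes $t=\pm1$. In terms of the output mean and variance,
$$
R_{\rm stat}=\tfrac12\sum_{t=\pm1}\big[\Sigma_y^t+(\mu_y^t-t)^2\big],\tag{1}
$$
which is the objective minimized in Ref. [1]. The *cross-entropy* is $\ell(y,t)=\ln\sum_re^{y_r}-y_t$. It is not used in Ref. [1]. We evaluate it on $y$ as defined above, without a further Gaussian replacement of the output.

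The *accuracy* $P$ is the probability that the actual network selects the correct class, by the sign of its output or by its largest logit.

## III. Solving the training problem of the statistical model

### A. A universal representation of the hidden layers

For $h\in\mathbb R^d$, let $\Phi(h)$ list the monomials $h_i$ and $h_ih_j$ with $i\le j$. Define
$$
h^0(x)=x,\qquad h^{l+1}(x)=\Phi(h^l(x)),\qquad d_0=N_0,\qquad d_{l+1}=\tfrac12d_l(d_l+3),
$$
so that $h^l(x)\in\mathbb R^{d_l}$. We call a network **wide** if $N_l\ge d_l$ for $l=1,\dots,L$.

Let $Q_t^0=\mathcal N(\mu_t,\Sigma_t)$. Let $Q_t^{l+1}$ be the Gaussian with the mean and covariance of $\Phi(H)$ for $H\sim Q_t^l$. All these Gaussians are nondegenerate, because a nonconstant polynomial of a nondegenerate Gaussian vector has positive variance.

**Lemma 1.** For all widths and all $\theta$, there is a vector of quadratics $q_\theta$ on $\mathbb R^{d_{L-1}}$ with two properties:

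- the actual network computes $g(x;\theta)=q_\theta(h^{L-1}(x))$;
- for class $t$, the output of the statistical model is distributed as $q_\theta(H)$ with $H\sim Q_t^{L-1}$.

If the network is wide, then for Lebesgue-almost all hidden parameters every vector of quadratics is realized by some readout.

The proof is in Appendix A. Training thus fits a quadratic to the Gaussians $Q_t^{L-1}$. The actual network evaluates this quadratic on the surface $h^{L-1}(\mathbb R^{N_0})$, which for $L\ge2$ has probability zero under each of them. We therefore need their densities on that surface.

### B. Propagation of distances and volumes

**Lemma 2.** Let $Q$ be a nondegenerate Gaussian on $\mathbb R^d$, with covariance $\Sigma$ and squared Mahalanobis distance $S$. Let $\Sigma'$ and $S'$ belong to the Gaussian with the mean and covariance of $\Phi(H)$, $H\sim Q$. Then, for every $h\in\mathbb R^d$,
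$$
S'(\Phi(h))=\tfrac12\big(S(h)^2+d\big),\qquad \det\Sigma'=2^d(\det\Sigma)^{d+2}.\tag{2}
$$

*Proof.* For $Q=\mathcal N(0,I)$ the monomials are uncorrelated. The squares have mean one and variance two. All other monomials have mean zero and variance one. Hence $\det\Sigma'=2^d$ and
$$
S'(\Phi(h))=|h|^2+\sum_{i<j}h_i^2h_j^2+\tfrac12\sum_i(h_i^2-1)^2=\tfrac12(|h|^4+d).
$$

In general, write $h=\mu+Tu$ with $T$ triangular and $TT^{\mathsf T}=\Sigma$. Then $\Phi(h)=B\Phi(u)+c$. The matrix $B$ is triangular in a suitable ordering, with diagonal entries $T_{ii}$ and $T_{ii}T_{jj}$ for $i\le j$. Thus $\det B=(\det T)^{d+2}$. An invertible affine map preserves Mahalanobis distances and multiplies the determinant of the covariance by $(\det B)^2$. ∎

Both quantities in Eq. (2) obey closed scalar recursions. Define
$$
F_0(s)=s,\qquad F_{l+1}(s)=\tfrac12\big(F_l(s)^2+d_l\big),\qquad \omega_l=\prod_{k<l}(d_k+2).\tag{3}
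$$
Iterating Lemma 2 gives the density on the data surface,
$$
\ln Q_t^l(h^l(x))=-\tfrac12F_l(S_t(x))-\tfrac12\omega_l\ln\det\Sigma_t+\text{const},\tag{4}
$$
where the constant depends only on $l$ and $N_0$.

Each $F_l$ is strictly increasing on $[0,\infty)$. Factoring differences of squares gives
$$
F_l(s)-F_l(s')=\omega_l\,\kappa_l(s,s')\,(s-s'),\qquad
\kappa_l(s,s')=\prod_{k<l}\frac{F_k(s)+F_k(s')}{2(d_k+2)}.\tag{5}
$$
We call $\kappa_l$ the *gain*.

### C. The trained network

**Theorem 1.** Let the network be wide, and put $l=L-1$.

(a) For either loss, $R_{\rm stat}$ attains a minimum $R^*_{\rm stat}$, and no network of depth $L$ has a smaller statistical risk. All minimizers $\theta^*$ implement the same function $g^*$; for the cross-entropy this holds up to a function added to all logits. For almost all hidden parameters, gradient flow on the readout alone converges to a minimizer.

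(b) For the cross-entropy,
$$
\boxed{\,g_t^*(x)=\ln p(t)-\tfrac12F_l(S_t(x))-\tfrac12\,\omega_l\ln\det\Sigma_t\,}\tag{6}
$$

(c) For the squared error, let the classes be $\mathcal N(t\varepsilon v,\,I+t\varepsilon A)$, with $A$ symmetric and $(v,A)\ne0$. As $\varepsilon\to0$ at fixed $N_0$ and $L$,
$$
g^*(x)=\varepsilon\,\omega_l\Big[\kappa_l(|x|^2,|x|^2)\big(v^{\mathsf T}x+\tfrac12x^{\mathsf T}Ax\big)-\tfrac12\operatorname{tr}A\Big]+\mathcal O(\varepsilon^3).\tag{7}
$$
The remainder refers to the coefficients of the polynomial $g^*$.

The proof is in Appendix A. By part (a), these networks need no adversarial design. They arise almost surely when the readout is trained after the Gaussian initialization used in Ref. [1].

For two classes $t$ and $r$, put $D_{tr}=\ln(\det\Sigma_t/\det\Sigma_r)$. Equations (5) and (6) give
$$
g_t^*-g_r^*=\ln\frac{p(t)}{p(r)}+\frac{\omega_l}2\Big[\kappa_l(S_t,S_r)\,(S_r-S_t)-D_{tr}\Big].\tag{8}
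$$
The Bayes-optimal logits correspond to $\omega_l=\kappa_l=1$. The factor $\omega_l$ inflates the confidence, already by $N_0+2$ for two hidden layers. The gain changes the balance between distance and volume.

### D. Statistical risk and actual risk

**Theorem 2.** Fix two distinct, equally likely Gaussian classes, and consider wide networks. There are constants $0<c<C$, depending on the classes, with the following properties.

(a) For the squared error and all sufficiently large $L$,
$$
e^{-C2^L}\le R^*_{\rm stat}\le e^{-c2^L}.
$$

(b) For the cross-entropy, $R^*_{\rm stat}\le e^{-c2^L}$ for all sufficiently large $L$, whereas $R(\theta^*)\to\infty$ as $L\to\infty$.

The proof is in Appendix B. The classes may overlap almost completely, and a deep statistical model will still report that it separates them.

### E. Decisions of deep networks

**Theorem 3.** Consider wide networks at the minimum of the statistical cross-entropy.

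(a) If all classes have equal priors and equal covariance determinants, the decisions are Bayes-optimal at every depth.

(b) For general priors and covariances, there is a number $s^*\in[N_0+1,N_0+2]$, depending only on $N_0$, that determines the deep limit. For almost every $x$, the decision at all sufficiently large $L$ is as follows.

- If some classes satisfy $S_t(x)\le s^*$, the network selects the one among them with the smallest $\det\Sigma_t$. Ties go to the smallest $S_t(x)$.
- If no class satisfies $S_t(x)\le s^*$, it selects the class with the smallest $S_t(x)$.

Part (a) follows from Eq. (6), because $F_l$ is increasing. Part (b) is proved in Appendix C. The Bayes rule weighs distance, volume, and prior against each other. The deep limit discards the prior, and it uses volume inside the ellipsoids $S_t\le s^*$ and distance outside them.

## IV. Results for specific tasks

### A. Mirror symmetry protects the XOR problem

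In the covariance coding of the XOR task in Ref. [1], both classes are centered and
$$
\Sigma_{\pm}=\begin{pmatrix}0.3&\pm0.25\\ \pm0.25&0.3\end{pmatrix}.
$$
The widths required in the first three layers are $5$, $20$, and $230$. The determinants are equal, and $S_--S_+$ is a positive multiple of $x_1x_2$. At every depth, the cross-entropy optimum therefore decides by the sign of $x_1x_2$, which is optimal. Meanwhile, its statistical risk tends to zero and its actual risk diverges. Measuring the accuracy on this task reveals neither effect.

### B. Non-Gaussian data in the input layer

Fischer et al. also let the first layer use higher cumulants of the data. Suppose that this layer is treated exactly, which requires cumulants up to order four. Suppose also that $\Phi(x)$ has a nondegenerate covariance in each class. Then Lemma 1 holds for $L\ge2$, with $Q^1_t$ defined by the true moments of $\Phi(x)$. Equation (6) follows with $x$, $N_0$, and $L$ replaced by $\Phi(x)$, $d_1$, and $L-1$.

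Consider the task in Appendix F of Ref. [1]. There $x_1$ has mean zero, variance $0.8$, and third cumulant $0.75\,t$, and $x_2$ is independent noise. The classes are mirror images, so the determinants agree.

The squared Mahalanobis distance of $\Phi(x)$ is the sum of the squared orthonormal polynomials of degrees one and two. Only one of these depends on the class. It is proportional to $x_1^2-0.8-\frac{15}{16}\,t\,x_1$, with the same normalization for both classes. For every $L\ge2$, the wide cross-entropy optimum therefore decides by the sign of $x_1(x_1^2-0.8)$. Further layers do not move the decision boundaries.

### C. High input dimension sets a critical depth

Let $x=(\xi,\eta)$, with two equally likely classes. The signal $\xi\in\mathbb R^k$ has fixed, distinct, nondegenerate Gaussian distributions in the two classes. The noise $\eta\sim\mathcal N(0,I)$ is independent of the signal and the class, and its dimension $n=N_0-k$ tends to infinity.

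The difference $T=S_--S_+$ depends on $\xi$ only. Let $P_T(c)$ be the accuracy of the rule "select $+1$ if $T>c$", and put $D=D_{+-}$. The Bayes accuracy is $P_{\rm opt}=P_T(D)$.

**Theorem 4.** Let $N_0\to\infty$, with wide networks of depths $L\ge2$ such that
$$
2^L/\sqrt{2N_0}\to\gamma\in[0,\infty].
$$

(a) For both losses, $R^*_{\rm stat}\to0$.

(b) For the cross-entropy and $D\ne0$, the accuracy of the trained network converges to
$$
P(\gamma)=\big\langle P_T(De^{\gamma Z})\big\rangle_{Z\sim\mathcal N(0,1)}\quad(\gamma<\infty),\qquad
P(\infty)=\tfrac14+\tfrac12P_T(0).\tag{9}
$$
This function is nonincreasing. It equals $P_{\rm opt}$ only at $\gamma=0$, and $P(\infty)\le\frac34$.

(c) For the squared error, take instead the classes of Theorem 1(c), with fixed $v$ and $A$ acting on $\xi$ only and $\operatorname{tr}A\ne0$. Define the efficiency at each $N_0$ as $\lim_{\varepsilon\downarrow0}(P-\frac12)/(P_{\rm opt}-\frac12)$. It tends to one if $\gamma=0$, and to a limit of at most $\frac12$ if $\gamma=\infty$.

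The proof is in Appendix C. The transition takes place within a bounded number of layers around
$$
L_c=\tfrac12\log_2N_0 .
$$
Its cause is the squared length of the noise. This length has relative fluctuations of order $N_0^{-1/2}$, and each layer doubles them.

The failure can be complete. Let $\xi$ be a centered scalar with variance $10^4$ in class $+1$ and variance $1$ in class $-1$. Then $P_{\rm opt}\approx98.7\%$. Since $T>0$ almost surely, $P_T(0)=\frac12$ and hence $P(\infty)=\frac12$. Far beyond the critical depth, the statistical model reports vanishing loss while the actual network performs at chance.

### D. Alternating mean and covariance coding

We finally consider the squared error at arbitrary contrast. In the *mean-shift task*, $x_1\sim\mathcal N(t\delta,1)$ with $\delta>0$, and the other inputs are independent standard Gaussians.

**Theorem 5.** Consider the mean-shift task with the squared error.

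(a) Let all hidden layers have width $N\ge8$. Put $n=\lfloor N/4\rfloor$ and assume $N_0>n$. Then, for every $L$ and $\delta$,
$$
1-4\cdot49^L\,\delta^2N^{\lfloor L/2\rfloor}\ \le\ \inf_\theta R_{\rm stat}\ \le\ \frac1{\delta^2n^{\lfloor L/2\rfloor}}+\frac2{n-1}.\tag{10}
$$
In particular, fix $L$ and let $N\to\infty$. The infimum tends to one if $\delta^2N^{\lfloor L/2\rfloor}\to0$, and to zero if $\delta^2N^{\lfloor L/2\rfloor}\to\infty$.

(b) For wide networks with $L=2$, fixed $\delta$, and $N_0\to\infty$, one has $R^*_{\rm stat}=\mathcal O(1/N_0)$. Moreover, $g^*-x_1/\delta\to0$ in mean square, so that $R(\theta^*)\to\delta^{-2}$.

The proof is in Appendix D. For $\delta<1$, part (b) says that the trained network ends up with a larger squared error than the constant output zero.

The exponent $\lfloor L/2\rfloor$ comes from the two codings distinguished in Ref. [1]. One layer multiplies the signal by $n$ noise inputs, which turns one difference of means into $n$ differences of covariances. The products share a single sample of the signal, but they are uncorrelated. The Gaussian replacement therefore treats them as independent. The next layer pools them back into a mean, as if it had seen $n$ samples. The lower bound in Eq. (10) shows that no choice of weights gains a higher power of $N$.

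## V. Discussion

For wide quadratic networks and Gaussian classes, the training problem of the statistical model reduces to the scalar recursions (3). With more than one hidden layer, the optimal statistical risk cannot be read as a measure of the information in the data. The accuracy of the actual network, which is the quantity reported in Ref. [1], is much more robust. For the cross-entropy with equal priors, it is protected exactly by equal determinants. In the setting of Theorem 4 it is also protected asymptotically by high input dimension, but only up to a logarithmic depth.

*Limitations.* The solution relies on the quadratic activation, and we make no claim about ReLU. The widths $d_l$ grow doubly exponentially with $l$, and only Theorem 5(a) treats the optimum at smaller widths. We determine the network that minimizes the squared error only at weak contrast and in the setting of Theorem 5(b). All results concern global optima without regularization or early stopping. They are therefore not predictions for the deep numerical experiments of Ref. [1]. Nor do they contradict the sufficient conditions for Gaussianity given there, which require weakly correlated pre-activations.

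*Relation to kernel embeddings.* The closest earlier result in mechanism is due to Santoro, Waghmare, and Panaretos [7]. They embed two distinct non-atomic distributions with a bounded universal kernel and prove that the moment-matched Gaussians are mutually singular. The insight that Gaussian replacement in a feature space magnifies differences, and does so through the covariance, is theirs. Their embedding is applied once and is infinite-dimensional. Here it is finite-dimensional and iterated, which leads to rates in depth and width and to a formula for the discriminant on actual data. The distance used in Sec. IV B is, up to an additive constant, the reciprocal of the degree-two Christoffel function. Lasserre [8] proposed classifiers based on such functions.

*Related works.* It is standard that wide quadratic layers act as linear models on monomials; see Ref. [9], and Ref. [10] for the loss landscape of deep quadratic networks. Cohen, Levi, and Oz [11] compare shallow quadratic networks trained on samples with the Bayes-optimal discriminant, which is the case $L=1$ of Eq. (6). Kuang and Lin [5] point out that good performance after training does not certify accurate propagation. Theorems 2 and 3(a) give an exact instance of this. Wu et al. [6] prove error bounds for cumulant propagation with random weights and polynomial activations. They also train on the resulting estimates, and note that their guarantees do not cover trained weights. Our results describe where such training ends for second-order propagation carried out class by class.

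*Outlook.* Two questions remain open. One is whether the critical depth persists for the squared error at fixed contrast. The other is how long gradient descent on the statistical risk keeps reducing the actual risk. An answer to the second would give a stopping rule for training without samples.

## Appendix A: Universal representation and optimal parameters

*Proof of Lemma 1.* We construct affine maps $\Lambda_l$ on $\mathbb R^{d_{l-1}}$ with two properties. In the actual network, $z^l=\Lambda_l(h^{l-1}(x))$. In the statistical model, $z^l$ is distributed as $\Lambda_l(H)$ with $H\sim Q_t^{l-1}$.

For $l=1$, take the first affine layer. Given $\Lambda_l$, the components of $W^{l+1}\phi(\Lambda_l(h))+b^{l+1}$ are quadratics in $h$. This vector therefore equals $\Lambda_{l+1}(\Phi(h))$ for an affine map $\Lambda_{l+1}$. Gaussian replacement commutes with affine maps, which completes the induction. Put $q_\theta=\Lambda_{L+1}\circ\Phi$.

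Now let the network be wide. Suppose that the constant and the components of $y^{l-1}$, regarded as affine functions on $\mathbb R^{d_{l-1}}$, span all such functions. This is true for $l=1$. Each neuron of layer $l$ can then receive any affine function $f$ as its pre-activation.

We have $\phi(f)+\phi(-f)=2\alpha f^2$, and squares of affine functions span the quadratics. The functions $\phi(f)$ thus span this space, whose dimension is $d_l+1$. Some $d_l$ of them form a basis together with the constant. The determinant expressing this property is a polynomial in $(W^l,b^l)$ that does not vanish identically, so it is nonzero almost everywhere. Induction and Fubini's theorem finish the proof. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to minimize over quadratics $q$ under the Gaussians $Q_t^l$.

The squared error is a quadratic function of the coefficients of $q$ with positive definite Hessian, so it has a unique minimizer.

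The cross-entropy is minimized over all measurable functions exactly when the softmax of $q$ equals the posterior almost everywhere. This means $q_t=\ln p(t)+\ln Q_t^l$, up to a function common to all $t$. These functions are quadratics, so the minimum is attained. Polynomials that agree almost everywhere agree everywhere. The differences $q_t-q_r$ are therefore also determined on the data surface, and Eq. (4) gives Eq. (6).

For almost all hidden parameters, the risk is a smooth convex function of the readout and attains the value $R_{\rm stat}^*$. Along its gradient flow, the distance to every minimizer is nonincreasing and the risk tends to the minimum. The trajectory hence has a minimizing limit point and converges to it. This proves (a) and (b).

For (c), let $Q^l_\varepsilon$ be the Gaussian obtained from the input $\mathcal N(\varepsilon v,I+\varepsilon A)$. Its moments are polynomials in $\varepsilon$. The optimal $q$ solves
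$$
\langle qf\rangle_\varepsilon+\langle qf\rangle_{-\varepsilon}=\langle f\rangle_\varepsilon-\langle f\rangle_{-\varepsilon}\qquad\text{for all quadratics }f .
$$
The bilinear form on the left is even in $\varepsilon$ and positive definite at zero. The right side equals $2\varepsilon\langle\psi f\rangle_0+\mathcal O(\varepsilon^3)$, where $\psi=\partial_\varepsilon\ln Q_\varepsilon^l|_{\varepsilon=0}$ is itself a quadratic. Hence $q=\varepsilon\psi+\mathcal O(\varepsilon^3)$.

To evaluate $\psi$ on the data surface, differentiate Eq. (4) at $\varepsilon=0$. There $\partial_\varepsilon S=-2v^{\mathsf T}x-x^{\mathsf T}Ax$ and $\partial_\varepsilon\ln\det(I+\varepsilon A)=\operatorname{tr}A$. Since $F_l'(s)=\omega_l\kappa_l(s,s)$, Eq. (7) follows. ∎

## Appendix B: Decay of the statistical risk

Call an affine function of $H\sim Q_t^l$ a *level-$l$ variable*. Every quadratic in level-$l$ variables is represented by a level-$(l+1)$ variable, and this representation preserves means and covariances. Level-$l$ variables are also level-$(l+1)$ variables, with the same joint distribution. By Lemma 1, the minimal squared error at depth $L$ is the minimum of Eq. (1) over level-$L$ variables.

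*Lower bound in Theorem 2(a).* Fix any input $x$, and put $r_t=\Sigma_y^t+(\mu_y^t-t)^2$. The output $g(x)$ is an affine function of $h^L(x)$. The squared Mahalanobis distance of this point under $Q_t^L$ is $F_L(S_t(x))$. Two applications of the Cauchy–Schwarz inequality give
$$
|g(x)-t|\le|\mu_y^t-t|+\sqrt{\Sigma_y^t\,F_L(S_t(x))}\le\sqrt{r_t\,[1+F_L(S_t(x))]}.
$$
Since $2\le|g(x)-1|+|g(x)+1|$, a third application yields
$$
R_{\rm stat}\ge\frac{2}{2+F_L(S_+(x))+F_L(S_-(x))}.
$$
By induction, both $d_l$ and $F_l(s)$ are at most $\max(s,N_0,3)^{2^l}$. This proves the lower bound.

*Pooling.* Suppose that $n$ level-$l$ variables are independent and centered in both classes. Suppose that they have a common variance $\lambda_t$ in class $t$, with $\lambda_+\ne\lambda_-$. The average of their squares has mean $\lambda_t$ and variance $2\lambda_t^2/n$. Rescale it affinely so that its means are $\pm1$. At every depth $L>l$, this gives the squared error
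$$
R_{\rm stat}=\frac4n\,\frac{\lambda_+^2+\lambda_-^2}{(\lambda_+-\lambda_-)^2}.\tag{B1}
$$

*Upper bound in Theorem 2(a).* There is a level-1 variable $f$ with unequal class variances $\sigma_+^2\neq\sigma_-^2$. If $\Sigma_+\ne\Sigma_-$, a linear function of $x$ will do. Otherwise, use $[w^{\mathsf T}(x-\mu_-)]^2$ with $w^{\mathsf T}(\mu_+-\mu_-)\ne0$. Let $m_t$ be the class means of $f$.

For $l=1,\dots,8$, regard $f$ as a level-$l$ variable, and let $e_l$ be the level-$(l+1)$ variable representing its square. In class $t$,
$$
e_l=m_t^2+\sigma_t^2+2m_t(f-m_t)+\zeta_l ,
$$
where $\zeta_l$ represents $(f-m_t)^2-\sigma_t^2$. The variable $\zeta_l$ is centered and has variance $2\sigma_t^4$. It is uncorrelated with all level-$l$ variables, including $\zeta_1,\dots,\zeta_{l-1}$. The differences $e_1-e_2$, $e_3-e_4$, $e_5-e_6$, and $e_7-e_8$ are therefore independent centered level-9 variables of variance $4\sigma_t^4$.

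Given $n$ independent centered variables of variance $\lambda_t$, their $\binom n2$ pairwise products are centered and uncorrelated, with variance $\lambda_t^2$. At the next level they are Gaussian and hence independent. Since $\binom n2\ge n^2/3$ for $n\ge3$, level $9+j$ contains at least $3(4/3)^{2^j}$ such variables. The ratio $\lambda_+/\lambda_-$ is squared at each step, so the second factor in Eq. (B1) stays bounded. Taking $j=L-10$ proves the upper bound.

*Proof of Theorem 2(b).* By Markov's inequality, the sign of an output with statistical squared error $r\le\frac12$ is wrong with probability at most $r$ in the statistical model. The minimal statistical cross-entropy is the conditional entropy of $t$ given $H\sim Q_t^{L-1}$. Fano's inequality bounds it by
$$
-r\ln r-(1-r)\ln(1-r).\tag{B2}
$$
This gives the upper bound after decreasing $c$.

The actual risk is at least $\frac12\int\min_tp(x|t)\,|g^*_+-g^*_-|\,dx$. Appendix C shows that $|g^*_+-g^*_-|\to\infty$ almost everywhere, so the risk diverges by Fatou's lemma. ∎

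## Appendix C: Depth dependence of the gain

Put $\rho_l(s)=F_l(s)/(d_l+2)$, so that $\kappa_l(s,s')=\prod_{k<l}\frac12[\rho_k(s)+\rho_k(s')]$. For $s>0$, Eq. (3) becomes
$$
\rho_{l+1}=\rho_l^2\Big(1+\frac{d_l}{d_l^2+3d_l+4}\Big)\Big(1+\frac{d_l}{F_l^2}\Big)\ \ge\ \rho_l^2 .\tag{C1}
$$

*Proof of Theorem 3(b).* Define
$$
s^*=\sup\{s\ge0:\rho_l(s)\le1\text{ for all }l\}.
$$
The condition at $l=0$ gives $s^*\le N_0+2$. If $F_l\le d_l+1$, then $F_{l+1}\le d_{l+1}+\frac12$. Hence $s^*\ge N_0+1$. We use three facts.

1. If $s\le s^*$, then $F_l(s)/\omega_l\le(d_l+2)/\omega_l\le2^{-l}(N_0+2)$. The last step uses $d_{l+1}+2\le\frac12(d_l+2)^2$.
2. If $s>s^*$, then some $\rho_l(s)$ exceeds one. By Eq. (C1), $\rho_l(s)\to\infty$. Thus $\kappa_l(s,s')\to\infty$ for every $s'\ge0$.
3. If $s\ne s'$, then $\omega_l\kappa_l(s,s')\to\infty$, because $F_k\ge d_{k-1}/2\to\infty$.

The classes are distinct, so for almost every $x$ the numbers $S_t(x)$ are distinct. Compare two classes by Eq. (8). If one of the two distances exceeds $s^*$, or if $D_{tr}=0$, the smaller distance eventually wins, by fact 2 or 3. Otherwise, fact 1 and Eq. (5) show that the bracket tends to $-D_{tr}$, so the smaller determinant wins. In all cases the logit difference diverges, and the priors have no effect. ∎

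*Proof of Theorem 4(a).* The signal distributions differ in their first two moments. Hence some affine function $f(\xi)$ has unequal second moments $\lambda_t$. The level-1 variables representing $f(\xi)\eta_j$, $j=1,\dots,n$, are independent and centered, with variance $\lambda_t$. Equations (B1) and (B2) give the claim.

*Proof of Theorem 4(b).* Let $N_0\ge32$ and $s\ge N_0/2$, and put $w_l=F_l(s)^2/d_l$. Then $w_0\ge N_0/4\ge8$ and
$$
w_{l+1}\ge\frac{F_l^4}{4d_{l+1}}\ge\frac{w_l^2}8 .
$$
Thus $w_l\ge N_0/4$ for all $l$. Equation (C1) gives $0\le\ln\rho_{l+1}-2\ln\rho_l\le5/N_0$, and therefore
$$
0\le2^{-l}\ln\rho_l(s)-\ln\frac{s}{N_0+2}\le\frac5{N_0}.
$$
Each factor of $\kappa_l(s,s')$ lies between $\rho_k(s)$ and $\rho_k(s')$. For $s,s'\ge N_0/2$ it follows, uniformly in $l$, that
$$
\ln\kappa_l(s,s')=(2^l-1)\Big[\ln\frac s{N_0+2}+\mathcal O\Big(\frac{1+|s-s'|}{N_0}\Big)\Big].\tag{C2}
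$$

Write $|\eta|^2=n+\sqrt{2n}\,Z_n$. The variable $Z_n$ is independent of $(\xi,t)$ and converges in distribution to $Z\sim\mathcal N(0,1)$. Both $S_+$ and $S_-$ differ from $|\eta|^2$ by fixed functions of $\xi$. Equation (C2) gives
$$
\ln\kappa_{L-1}(S_+,S_-)=(2^{L-1}-1)\sqrt{2/N_0}\;\big[Z_n+o(1)\big],\tag{C3}
$$
where $o(1)$ tends to zero in probability. The prefactor tends to $\gamma$.

By Eq. (8), the network selects $+1$ when $T>D/\kappa_{L-1}$. The polynomial $T$ is nonconstant, so its distribution has no atoms. For finite $\gamma$, the accuracy therefore tends to $\langle P_T(De^{-\gamma Z})\rangle$. This equals Eq. (9) by the symmetry of $Z$.

For $\gamma=\infty$, the threshold tends to zero when $Z>0$. It diverges when $Z<0$, and the decision is then constant and has accuracy $\frac12$. This gives $P(\infty)$.

Finally, let $p_\pm$ be the densities of $\xi$. Since $T-D=2\ln(p_+/p_-)$,
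$$
P_T(D)-P_T(c)=\tfrac12\int_{\{T\text{ between }c\text{ and }D\}}|p_+-p_-|\,d\xi .
$$
This is nondecreasing as $c$ moves away from $D$ in either direction. It is positive for $c\ne D$, because the continuous function $T-D$ takes both signs. The remaining claims about $P(\gamma)$ follow.

*Proof of Theorem 4(c).* Let $\psi_l(x)$ be the bracket in Eq. (7). Then $\psi_0$ depends only on $\xi$ and has mean zero under the standard Gaussian density $p_0$. As $\varepsilon\downarrow0$, the class densities satisfy $(p_+-p_-)/2\varepsilon\to\psi_0p_0$ in $L^1$. Also, $\operatorname{sign}g^*\to\operatorname{sign}\psi_{L-1}$ almost everywhere.

Since $P-\frac12=\frac14\int(p_+-p_-)\operatorname{sign}g^*\,dx$, the efficiency equals
$$
\langle\psi_0\operatorname{sign}\psi_{L-1}\rangle\,/\,\langle|\psi_0|\rangle .
$$
Equation (C3) also applies to $\kappa_{L-1}(|x|^2,|x|^2)$. For $\gamma=0$, the gain tends to one in probability, so the efficiency tends to one. For $\gamma=\infty$, the sign becomes constant on $Z<0$, and this event contributes zero. The event $Z>0$ contributes at most $\frac12$. ∎

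## Appendix D: The mean-shift task

*Upper bound in Theorem 5(a).* Since $\phi(z-\frac1{2\alpha})=\alpha z^2-\frac1{4\alpha}$, a neuron can supply the square of any affine function. Two neurons supply a product, through $4ab=(a+b)^2-(a-b)^2$. With $b=1$ they copy a variable.

Suppose that a layer receives independent Gaussians $s\sim\mathcal N(t\delta_j,1)$ and $\eta_1,\dots,\eta_n\sim\mathcal N(0,1)$. This holds at the input, with $\delta_0=\delta$. Using $4n$ neurons, the layer passes on $\eta_i$ and $\chi_i=s\eta_i$. After Gaussian replacement, the pairs $(\eta_i,\chi_i)$ are independent and centered, with covariance
$$
\begin{pmatrix}1&t\delta_j\\t\delta_j&1+\delta_j^2\end{pmatrix}.
$$

The next layer, again with $4n$ neurons, passes on the $\eta_i$ and $U=\sum_i\eta_i\chi_i$. The variable $U$ has mean $tn\delta_j$ and variance $n(1+2\delta_j^2)$. It is uncorrelated with the $\eta_i$ by parity. After normalizing $U$, we are back in the initial situation, with
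$$
\delta_{j+1}^{-2}=(\delta_j^{-2}+2)/n .
$$

Run $m=\lfloor L/2\rfloor$ such cycles, and copy $s$ once more if $L$ is odd. The output $s/\delta_m$ has statistical risk $\delta_m^{-2}\le\delta^{-2}n^{-m}+2/(n-1)$.

*Lower bound in Theorem 5(a).* Let $\sigma_t(f)$ denote the standard deviation of $f$ in class $t$. Say that a random vector has *contrast* $(u,a)$ if all its linear functions $f$ satisfy
$$
|\langle f\rangle_+-\langle f\rangle_-|\le u\,\sigma_-(f),\qquad|\sigma_+(f)-\sigma_-(f)|\le a\,\sigma_-(f).
$$
Affine maps and Gaussian replacement preserve this property. The input has contrast $(2\delta,0)$.

We claim that if a Gaussian $z\in\mathbb R^N$ has contrast $(u,a)$ with $u,a\le1$, then $\phi(z)$ has contrast
$$
\big(2u+3\sqrt N\,a,\ \ 3u+4a\big).\tag{D1}
$$

Directions with $\sigma_-=0$ equal the same constant in both classes and can be discarded. In suitable coordinates, of dimension at most $N$, class $-1$ is $\mathcal N(0,I)$ and class $+1$ is $\mathcal N(v,B^2)$. Here $B$ is symmetric and positive semidefinite, $|v|\le u$, and $\|B-I\|_{\rm op}\le a$.

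Up to a constant, a linear function of $\phi(z)$ has the form $f=w^{\mathsf T}z+\frac12z^{\mathsf T}Mz$ with $M$ symmetric. Normalize it so that $\sigma_-(f)^2=|w|^2+\frac12\|M\|_F^2=1$. Since $\|B^2-I\|_F\le3a\sqrt N$,
$$
|\langle f\rangle_+-\langle f\rangle_-|=\big|w^{\mathsf T}v+\tfrac12\operatorname{tr}M(B^2-I+vv^{\mathsf T})\big|\le u+\frac{3a\sqrt N+u^2}{\sqrt2}.
$$
Furthermore, $\sigma_+(f)$ is the Euclidean norm of the pair $(B(w+Mv),\,BMB/\sqrt2)$, and $\sigma_-(f)$ is that of $(w,\,M/\sqrt2)$. The distance between these pairs is at most $a+2\sqrt2\,u+3a$. These two bounds prove Eq. (D1).

Now set
$$
u_l=2\delta\,7^lN^{\lfloor l/2\rfloor/2},\qquad a_l=2\delta\,7^lN^{\lfloor(l-1)/2\rfloor/2}.
$$
The lower bound in Eq. (10) reads $R_{\rm stat}\ge1-u_L^2$, which is trivial if $u_L>1$. Otherwise all $u_l$ and $a_l$ with $l\le L$ are at most one. Equation (D1) then shows inductively that $y^l$ has contrast $(u_l,a_l)$.

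For the output, put $\sigma=\sigma_-(y)$ and $\Delta=\mu_y^+-\mu_y^-$, so that $|\Delta|\le u_L\sigma$. By Eq. (1),
$$
R_{\rm stat}\ge\tfrac12\sigma^2+(1-\tfrac12\Delta)^2\ge1+\tfrac12\sigma^2-u_L\sigma\ge1-\tfrac12u_L^2 .
$$
The zero network has risk one, so the stated limits follow.

*Proof of Theorem 5(b).* Write $x=(x_1,\eta)$, and now let $n=N_0-1$. Under $Q_t^1$, the following blocks are independent:

- the pair $(H_1,H_2)$ representing $(x_1,x_1^2)$;
- the $n$ pairs $(\eta_i,\chi_i)$ defined above, with $s=x_1$;
- the centered variables representing $\eta_i\eta_j$ for $i<j$ and $\eta_i^2-1$, whose distributions do not depend on the class.

The optimal quadratic $q$ is unique, so it inherits all symmetries of the problem. It is even under a sign change of any one pair $(\eta_i,\chi_i)$, and of any one variable of the third kind. It is invariant under permutations of the $n$ pairs. It is odd under the joint sign change of $H_1$ and all $\chi_i$, which exchanges the classes. These conditions leave
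$$
q=\beta_1H_1+\beta_2H_1H_2+\beta_3U,\qquad U=\sum_i\eta_i\chi_i .
$$

The trial function $U/(n\delta)$ shows that $R^*_{\rm stat}\le(1+2\delta^2)/(n\delta^2)$. On the other hand, independence and symmetry give
$$
R_{\rm stat}^*\ge\operatorname{Var}_+(\beta_1H_1+\beta_2H_1H_2)+(\langle q\rangle_+-1)^2 .
$$
The variance is a positive definite form in $(\beta_1,\beta_2)$ that does not depend on $n$. Hence $\beta_1,\beta_2\to0$ and $n\delta\beta_3\to1$.

By Lemma 1, the actual network computes
$$
g^*(x)=\beta_1x_1+\beta_2x_1^3+\beta_3x_1|\eta|^2 .
$$
Since $|\eta|^2/n\to1$ in mean square, independently of $x_1$, we obtain $g^*-x_1/\delta\to0$ in mean square. The risk of $x_1/\delta$ is $\delta^{-2}$. ∎
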